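# Policy Movement as Evidence of Improvement: The Critical Order for Success Conditioning Is 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Russo (2026) proved that the first-order relative gain from success conditioning equals the $\chi^2$ movement of the policy along successful trajectories, and proposed this movement as a diagnostic of improvement. We determine how far the identity extends to the true gain, for exact success conditioning in finite episodic MDPs. With two decisions, the diagnostic can predict that failures will almost vanish while the success rate stays almost unchanged. Rescaling the $\chi^2$ score at each state, even nonlinearly, gives no nontrivial guarantee valid at all horizons. Changing the divergence does. Movement in an $f$-divergence, with $f$ finite, continuous and at most quadratic near $1$, bounds the true relative gain from below with a horizon-free constant if and only if $\int_1^\infty f(x)^2x^{-4}\,dx<\infty$. At each horizon $H$ we find the best constant up to an absolute factor. Power divergences of order $1\le\alpha<3/2$ work at all horizons, and those of order $\alpha>3/2$ fail at horizon two. At order $3/2$ the best constant lies between $\sqrt{H-1}$ and $\sqrt{H-1}+3$.

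## 1 Introduction

We study what the size of a success-conditioning update reveals about its benefit. The update replaces a behavior policy $\pi_0$ by the policy $\pi_+$ that reproduces the action frequencies of successful episodes. It is the population target of fine-tuning on filtered rollouts.

Russo (2026) showed that this update solves a $\chi^2$ trust-region problem with a linearized objective. At the solution, the relative first-order gain equals the $\chi^2$ divergence between the two policies, summed along a successful trajectory and averaged. This suggests a convenient test. One compares the two policies on data already collected, and reads large movement as large improvement. On this reading, an unhelpful update gives itself away by being small.

The reading is exact when an episode contains one decision. With more decisions, the update also changes which states are visited, and linearization ignores this effect. The classical expectation-maximization (EM) bound does control the true gain, but it uses KL divergence, which gives only logarithmic credit for amplifying a rare action. So we ask: *which measures of policy movement certify true improvement?*

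### 1.1 Our Contribution

Let $G=\rho(\pi_+)/\rho(\pi_0)-1$ be the true relative gain in success probability. All results concern one exact update in a finite MDP with at most $H$ decisions per episode.

> **The limit of the action-influence identity.** For $H\ge2$, the sum of the statewise $\chi^2$ scores $\mathcal I$ is not bounded by any multiple of $G$. The largest function of $\mathcal I$ whose sum always bounds $G$ from below is, within a factor of two,
> $$\frac{\sqrt{1+(H-1)\mathcal I}-1}{H-1}.$$

> **The critical order.** Measure movement by the power divergence of order $\alpha\ge1$, where $\alpha=1$ is KL and $\alpha=2$ is $\chi^2$. For $H\ge2$, the worst-case ratio of movement to $G$ is
>
> 1. $\Theta\big(\sqrt{\min\{H,\,1/(3-2\alpha)\}}\big)$ if $\alpha<3/2$;
> 2. between $\sqrt{H-1}$ and $\sqrt{H-1}+3$ if $\alpha=3/2$;
> 3. infinite if $\alpha>3/2$.

The threshold comes from a formula that covers every $f$-divergence with a finite continuous generator. We also show that power-divergence movement bounds $G$ from above only at orders $\alpha\ge H+1$. For one decision, order two serves both purposes. For two or more, no order does.

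**Outline.** Section 2 sets up the model and Section 3 gives two examples. Section 4 states the main results. Section 5 treats the sample version of the diagnostic, and Sections 6 and 7 discuss earlier work and limitations. Proofs are in the appendix.

## 2 Markov Decision Process Formulation

An *instance* consists of a finite episodic MDP, an initial distribution on its non-terminal states, and a Markov behavior policy $\pi_0$. Each terminal state is a success or a failure. The instance has *horizon $H$* if every episode contains at most $H$ actions. We discard actions that $\pi_0$ never takes.

Let $\rho(\pi)$ be the success probability of $\pi$. Let $V(s)$ and $Q(s,a)$ be the success probabilities under $\pi_0$ from a state and from a state-action pair. As in Russo (2026), $s$ always denotes a non-terminal state, and we assume $V(s)>0$. Bayes' rule gives
$$\pi_+(a|s)=\pi_0(a|s)\,Q(s,a)/V(s).$$

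### 2.1 Notation

Throughout, $\mathbb P$ and $\mathbb E$ refer to a trajectory of $\pi_0$ **conditioned on success**.

- $d^+(s)$ is the expected number of visits to $s$ under $\mathbb P$. It equals $d(s)V(s)/\rho(\pi_0)$, where $d$ is the unconditioned occupancy of $\pi_0$.
- The *action-influence* is $\mathcal I(s)=\mathrm{Var}_{a\sim\pi_0}[Q(s,a)]/V(s)^2=\chi^2(\pi_+(\cdot|s)\,\|\,\pi_0(\cdot|s))$.
- A *generator* is a continuous convex function $f:[0,\infty)\to[0,\infty)$ with $f(1)=0$. Nonnegativity is a normalization, obtained by subtracting a supporting line at $1$.
- The *movement* measured by $f$ is
$$\Gamma_f=\sum_s d^+(s)\sum_a\pi_0(a|s)\,f\!\left(\frac{\pi_+(a|s)}{\pi_0(a|s)}\right).$$
- The power generators are $f_\alpha(x)=x\,\frac{x^{\alpha-1}-1}{\alpha-1}-(x-1)$ for $\alpha>1$, and $f_1(x)=x\log x-(x-1)$. They are nondecreasing in $\alpha$. We abbreviate $\Gamma_{f_\alpha}$ to $\Gamma_\alpha$.

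Russo's diagnostic is $\Gamma_2=\sum_sd^+(s)\mathcal I(s)$. By his Proposition 4.3, the first-order approximation to $\rho(\pi_+)-\rho(\pi_0)$ equals $\rho(\pi_0)\Gamma_2$.

## 3 Failure Modes of the Diagnostic

**Example 3.1 (Movement without improvement).** Fix $\varepsilon\in(0,1/2)$. Half of the episodes start at a state where success is certain. The others start at $s_1$. There, $\pi_0$ *guesses* with probability $\varepsilon$, which ends the episode and succeeds with probability $\varepsilon$. Otherwise it *works*, which leads to $s_2$. At $s_2$ it takes a surely successful action with probability $\varepsilon^3$, and a surely failing action otherwise.

We have $\rho(\pi_0)\ge1/2$. The contribution of $s_2$ alone shows that the predicted gain satisfies
$$\rho(\pi_0)\Gamma_2\ \ge\ \tfrac12(1-\varepsilon)(1-\varepsilon^3)\ \ge\ \tfrac12-\varepsilon.$$
However, $\pi_+(\text{work}|s_1)\le\varepsilon$, so $\rho(\pi_+)\le\frac12+\varepsilon$. **The predicted gain is almost $1/2$, and the true gain is at most $\varepsilon$.**

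The update learns to act perfectly at $s_2$, and also learns not to go there. This failure is not caused by a small trust region. Updating only at $s_2$ moves the policy less, and achieves success probability at least $1-\varepsilon/2$.

**Example 3.2 (Equal statewise data, unequal gains).** Start uniformly at $e$, $u$ or $u'$, with success certain at $e$. At states $u$ and $v$, the policy $\pi_0$ picks a passing action with probability $\varepsilon$ and otherwise fails. States $u'$ and $v'$ have a single action, which passes with probability $\varepsilon$ and otherwise fails. Passing $v$ or $v'$ is a success.

In one instance, passing leads from $u$ to $v$ and from $u'$ to $v'$. In the other, these two destinations are exchanged. The instances share $\pi_0,\pi_+,V,Q,d,d^+$ and $\rho(\pi_0)=(1+2\varepsilon^2)/3$. Yet $\rho(\pi_+)$ is $(2+\varepsilon^2)/3$ in the first and $(1+2\varepsilon)/3$ in the second.

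Hence no function of these statewise quantities approximates $G$ within a constant factor. We therefore look for one-sided guarantees.

## 4 Policy Movement as a Certificate of Improvement

### 4.1 A Martingale Reformulation

Along a successful trajectory, define
$$X_t=\frac{\pi_+(A_t|S_t)}{\pi_0(A_t|S_t)},\qquad W_t=\prod_{k\le t}X_k,\qquad Z_t=\frac1{W_t},\qquad\mathcal I_t=\mathcal I(S_t).$$
Set $W_0=1$, and set $X_t=1$ and $\mathcal I_t=0$ after termination. Let $\mathcal F_{t-1}$ be the history up to and including $S_t$. We use the convex function
$$\psi(z)=(z-1)^2/z=z+1/z-2,$$
which satisfies $\psi(z)=\psi(1/z)$.

**Lemma 4.1.**

(a) *In a horizon-$H$ instance with $Q>0$ everywhere, $Z$ is a martingale, $\mathbb E\psi(Z_t)\le G$ for all $t$, and*
$$G=\mathbb EW_H-1=\mathbb E\psi(Z_H)=\sum_{t=1}^H\mathbb E[W_{t-1}\mathcal I_t],\qquad\Gamma_f=\sum_{t=1}^H\mathbb E\frac{f(X_t)}{X_t}.\tag{1}$$

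(b) *Let $p$ and $q$ be strictly positive transition laws on a finite rooted tree of depth $H$. Some horizon-$H$ instance with $Q>0$ has $\pi_0=q$ and $\pi_+=p$, and its successful trajectories follow $p$. In particular, every positive martingale on such a tree that starts at $1$ occurs as $Z$.*

By (1), the true gain weights each action-influence by $W_{t-1}$. The diagnostic $\Gamma_2$ drops these weights.

### 4.2 The Best Guarantee from Action-Influence

A first attempt at a repair is to clip or otherwise rescale $\mathcal I(s)$. For $n\ge1$, let
$$\varphi_n(i)=\frac{\sqrt{1+ni}-1}{n}.$$
This function has order $\min\{i,\sqrt{i/n}\}$.

**Theorem 4.2.** *Let $H\ge2$. Every horizon-$H$ instance satisfies*
$$G\ \ge\ \sum_sd^+(s)\,\varphi_{H-1}(\mathcal I(s)).$$
*Conversely, suppose $\phi:[0,\infty)\to[0,\infty)$ satisfies $G\ge\sum_sd^+(s)\phi(\mathcal I(s))$ on all horizon-$H$ instances. Then $\phi\le2\varphi_{H-1}$ pointwise. In particular, only $\phi=0$ works at every horizon.*

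### 4.3 A Characterization for General Divergences

Let $C_H(f)\in[0,\infty]$ be the least constant such that $\Gamma_f\le C_H(f)\,G$ on all horizon-$H$ instances. Define
$$\kappa(f)=\sup_{x\ne1}\frac{f(x)}{(x-1)^2},\qquad g_j=\frac{f(4^j)}{8^j}\quad(j\ge1),\qquad\sigma_n(f)=\sup_{|J|\le n}\Big(\sum_{j\in J}g_j^2\Big)^{1/2}.$$
The numbers $g_j$ sample $f(x)/x^{3/2}$ on a geometric grid.

**Theorem 4.3.** *For every generator $f$ and every $H\ge2$,*
$$\max\Big\{\kappa(f),\ \frac{\sigma_{H-1}(f)}{64}\Big\}\ \le\ C_H(f)\ \le\ 5\kappa(f)+19\,\sigma_{H-1}(f).$$
*Consequently, $\sup_HC_H(f)<\infty$ if and only if $f(x)=O((x-1)^2)$ as $x\to1$ and*
$$\int_1^\infty\frac{f(x)^2}{x^4}\,dx<\infty.$$
*If the integral diverges, then for every $\varepsilon>0$ some instance has $G\le\varepsilon$ and $\Gamma_f\ge1/\varepsilon$. If $\sup_jg_j=\infty$, this instance can have horizon two.*

The last two assertions rule out nonlinear recalibration of $\Gamma_f$ as well.

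Here is the intuition for the exponent. Successful trajectories can reach a state of weight $W=1/z$ with probability about $1/z$, while adding only a constant to $G$. Suppose they then take an action with ratio $x=z^2$. This adds about $x/z^2=1$ to $G$, and about $f(x)/(xz)=f(x)/x^{3/2}$ to the movement. A longer episode can use several scales $z$ while paying the first cost only once. Optimizing across the scales produces the Euclidean norm $\sigma_{H-1}$.

**Corollary 4.4.** *Let $H\ge2$.*

(a) *For $1\le\alpha<3/2$, we have $C_H(f_\alpha)=\Theta\big(\sqrt{\min\{H,1/(3-2\alpha)\}}\big)$, with absolute constants. For $\alpha>3/2$, we have $C_H(f_\alpha)=\infty$.*

(b) *If $B\ge4$ and $\pi_+\le B\pi_0$ everywhere, then $\Gamma_2\le(5+44\sqrt B)\,G$. Some horizon-two instance with this property has $\Gamma_2/G\ge\sqrt B/228$.*

Part (b) gives a condition under which the original diagnostic is a certificate. It holds, for example, when all behavior probabilities are at least $1/B$.

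Part (a) detects gains that the EM bound $G\ge e^{\Gamma_1}-1$ misses. Fix $1<\alpha<3/2$. Consider one binary decision whose first action has probability $x^{-\alpha}$ under $\pi_0$ and $x^{1-\alpha}$ under $\pi_+$. As $x\to\infty$, we have $\Gamma_1\to0$ while $\Gamma_\alpha\to1/(\alpha-1)$. On other instances the exponential form of the EM bound is stronger, so the two bounds are complementary.

### 4.4 The Constant at the Critical Order

At order $3/2$, a separate argument gives the exact leading term.

**Theorem 4.5.** *For every $H\ge2$,*
$$\sqrt{H-1}\ \le\ C_H(f_{3/2})\ \le\ \sqrt{H-1}+3.$$

### 4.5 When Small Movement Rules Out Improvement

**Proposition 4.6.** *Every horizon-$H$ instance satisfies $G\le\Gamma_{H+1}$. Conversely, suppose a generator has $\liminf_{x\to\infty}f(x)/x^{H+1}=0$. Then for every $\varepsilon\in(0,1)$, some horizon-$H$ instance has*
$$\Gamma_f\le\varepsilon,\qquad\rho(\pi_0)\le\varepsilon,\qquad\rho(\pi_+)=1.$$

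Thus, with two decisions, a negligible value of $\Gamma_2$ is compatible with almost the largest possible gain in success probability.

## 5 The Diagnostic from Data

Russo (2026, Appendix A) estimates $\Gamma_2$ by the average $\widehat\Gamma$ of $\sum_t\mathcal I_t$ over $N$ independent successful trajectories. A small sample would rarely contain the misleading state of Example 3.1. This gives $\widehat\Gamma$ a guarantee that its expectation lacks.

**Proposition 5.1.** *Assume $\widehat\Gamma$ is computed with the exact $\pi_+$. In every instance and for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\widehat\Gamma\le\frac{4G}\delta+\frac{4NG^2}{\delta^2},\qquad\text{equivalently}\qquad G\ge\frac\delta2\,\varphi_N(\widehat\Gamma).$$
*Conversely, if $\delta\le1/2$ and $8\delta/N\le g\le1$, some horizon-two instance has $G\le g$ and*
$$\mathbb P\Big(\widehat\Gamma\ge\frac{Ng^2}{32\delta^2}\Big)\ge\delta.$$

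The sample size here plays the role of the horizon in Theorem 4.2. For large $N$, the event $\widehat\Gamma\ge1$ certifies a gain of order $\delta/\sqrt N$ and, in the worst case, no more. A fixed reading becomes weaker evidence as the sample grows.

## 6 Related Literature

### 6.1 Success Conditioning and EM

The closest work is Russo (2026), which supplies the model, the identity and the diagnostic. Our examples are consistent with that identity and with his statewise improvement guarantee. They concern the use of aggregate movement as a measure of true gain. His Appendix C gives an exact formula for the gain in terms of the occupancy of $\pi_+$. The weighted sum in (1) is its importance-sampling form, in the sense of Precup et al. (2000).

The bound $G\ge e^{\Gamma_1}-1$ follows from (1) by Jensen's inequality. It is the EM bound of Dayan and Hinton (1997); see also Ghosh et al. (2020). Theorem 4.3 determines how far beyond KL a linear guarantee can go.

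Štrupl et al. (2022) and Brun and Sun (2026) study convergence of the iterated update. Wang et al. (2026) analyze incomplete fitting in bandits, and Sarangi and Sinha (2026) compare the update with contrastive objectives. We know of no earlier characterization of the divergences that certify its true gain.

### 6.2 Trust Regions and Divergence Inequalities

In Kakade and Langford (2002) and Schulman et al. (2015), movement is a penalty subtracted from the linearized gain of an arbitrary update. Here the update is fixed, and movement counts in its favor. Example 3.2 resembles a two-agent construction of Liu and Xiong (2026), in which per-agent statistics miss an interaction.

For a single pair of distributions, $\kappa(f)$ is the functional-domination constant of Sason and Verdú (2016). Relating sums of conditional divergences to likelihood ratios is the subject of the theory of Hellinger processes (Jacod and Shiryaev, 2003). Our upper bounds use the standard technique of telescoping convex functions of a martingale, as in Doob's crossing inequalities and Burkholder's method.

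## 7 Limitations and Open Directions

The results are worst-case statements about the exact update, and they do not cover fitting error. The tree instances of Lemma 4.1 are deterministic except for the final success draw, so they fit sequence generation with a noisy grader. Some such noise is needed for overstatement as extreme as in Example 3.1, since fully deterministic transitions and outcomes give $\rho(\pi_+)=1$.

The impossibility results concern scores computed state by state. When $Q>0$, equation (1) shows that the path-weighted statistic $\sum_tW_{t-1}\mathcal I_t$ is unbiased for $G$. However, it involves products of importance ratios.

We leave open the exact value of $C_H(f_{3/2})$, and whether orders near $3/2$ give useful certificates for fitted policies.

## A Proofs

When proving an inequality for all instances, we may assume $Q>0$. To see this, redirect each transition into failure to success with probability $\varepsilon$, and let $\varepsilon\to0$. The instance is finite and $V>0$, so $\pi_+$, $d^+$, $\mathcal I$, $G$, $\Gamma_f$ and the law of successful trajectories all converge. The probability bound in Proposition 5.1 also passes to the limit, because its failure event is a strict inequality on a finite sample space.

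We may also assume $G>0$. If $G=0$, then (1) gives $Z\equiv1$, and all the inequalities are trivial.

### A.1 Proof of Lemma 4.1

(a) By the Markov property and Bayes' rule, $A_t$ has conditional law $\pi_+(\cdot|S_t)$ given $\mathcal F_{t-1}$. Hence
$$\mathbb E[1/X_t\mid\mathcal F_{t-1}]=1,\qquad\mathbb E[X_t\mid\mathcal F_{t-1}]=1+\mathcal I_t.$$
Likewise, the conditional mean of $f(X_t)/X_t$ is the $f$-divergence at $S_t$. This proves the martingale property and the formula for $\Gamma_f$.

The likelihood ratio between the unconditioned trajectory laws of $\pi_+$ and $\pi_0$ is $W_H$. Therefore $\rho(\pi_+)=\rho(\pi_0)\,\mathbb EW_H$. Telescoping $\mathbb EW_t$ gives the weighted sum in (1), and $\mathbb EZ_H=1$ gives $G=\mathbb E\psi(Z_H)$. Convexity of $\psi$ gives $\mathbb E\psi(Z_t)\le G$.

(b) Let $W(v)$ be the product of the ratios $p/q$ along the path from the root to node $v$. The non-terminal states are the internal nodes, and an action selects a child. Selecting a leaf $v$ ends the episode, with success probability $cW(v)$, where $c=1/\max_vW(v)$.

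With $\pi_0=q$, backward induction gives $V(v)=cW(v)$. Hence $\pi_+=p$, and successful paths have law $p$. Given a positive martingale $Z$ under $p$, take $q(v'|v)=p(v'|v)Z(v')/Z(v)$. ∎

### A.2 Proof of Theorem 4.2

Put $n=H-1$. Direct minimization gives
$$\min_{w>0}\Big\{wi+\frac{\psi(w)}n\Big\}=2\varphi_n(i).$$
Apply this with $w=W_{t-1}$ and $i=\mathcal I_t$. Since $\psi(W_0)=0$, Lemma 4.1 yields
$$2\sum_t\mathbb E\varphi_n(\mathcal I_t)\le G+\frac1n\sum_{t=2}^H\mathbb E\psi(Z_{t-1})\le2G.$$

For the converse, fix $i\ge0$, $z\ge1$ and $0<\eta<1/z$. Apply Lemma 4.1(b) to the following binary tree.

- At the root, one action enters a chain of $n$ decision nodes. It has probability $\eta$ under $\pi_+$ and $\eta z$ under $\pi_0$. The other action leads to a leaf.
- At each chain node, one action exits to a leaf. It has a small probability $q$ under $\pi_0$, and probability $q+\sqrt{iq(1-q)}$ under $\pi_+$. The other action continues along the chain, ending in a leaf after the last node.

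The root has influence $\eta\psi(z)/(1-\eta z)$, and each chain node has influence exactly $i$. As $q\to0$, each chain node is reached with probability tending to $\eta$ and with weight tending to $1/z$. By (1),
$$G\ \longrightarrow\ \frac{\eta\psi(z)}{1-\eta z}+\frac{\eta ni}z.\tag{2}$$
For $n=1$, the right side equals $G$ for every small $q$.

The assumed guarantee forces $\eta n\phi(i)$ to be at most the right side of (2). Dividing by $\eta$ and letting $\eta\to0$ gives $n\phi(i)\le((z-1)^2+ni)/z$. The choice $z=\sqrt{1+ni}$ gives $\phi(i)\le2\varphi_n(i)$. Finally, $\varphi_n(i)\to0$ as $n\to\infty$. ∎

### A.3 Proof of Theorem 4.3

**Upper bound.** Write $\kappa=\kappa(f)$ and $\sigma=\sigma_{H-1}(f)$, and assume both are finite. Let $\omega(y)=y-1-\log y\ge0$. We divide the terms $f(X_t)/X_t$ of (1) into three groups.

*Steps with $X_t\le4$.* Since $\psi'(y)=(1+1/y)\,\omega'(y)$, integrating from $1$ gives $\psi(y)\le5\omega(y)$ for $y\ge1/4$. Each such step therefore has
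$$f(X_t)/X_t\le\kappa\,\psi(X_t)\le5\kappa\,\omega(1/X_t).$$
Moreover, $\sum_t\mathbb E\,\omega(1/X_t)=\mathbb E\log W_H\le G$. This group contributes at most $5\kappa G$.

Say that a remaining step has *class* $j\ge2$ if $4^{j-1}<X_t\le4^j$. By convexity, $f(x)/x$ is nondecreasing on $[1,\infty)$. A step of class $j$ therefore contributes at most $2^jg_j$. Ignore the classes with $g_j=0$, and set
$$z_j=2^j\sigma/g_j.$$
Then $z_j\ge4$, because $\sigma\ge g_j$. We will use that $x\le2\psi(x)$ for $x\ge4$.

*Steps of class $j$ with $Z_{t-1}<z_j$.* For these steps,
$$2^jg_j=\sigma4^j/z_j\le4\sigma X_tW_{t-1}\le8\sigma W_{t-1}\psi(X_t).$$
Since $\mathbb E[\psi(X_t)\mid\mathcal F_{t-1}]=\mathcal I_t$, equation (1) bounds their total over all classes by $8\sigma G$.

*Steps of class $j$ with $Z_{t-1}\ge z_j$.* Let $N_j$ be their expected number, and put $a_j=z_jN_j$. Each step has at most one class and $Z_0=1$, so
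$$\sum_ja_j\le\sum_{t=2}^H\mathbb E\big[Z_{t-1}\mathbf 1\{Z_{t-1}\ge4\}\big]\le2(H-1)G.\tag{3}$$

We next bound each $a_j$ separately. Put $z=z_j$. Define $\Phi(u)=\omega(2u/z)$ for $u\ge z/2$, and $\Phi(u)=0$ otherwise. This function is convex and continuously differentiable, vanishes at $1$, and satisfies
$$\Phi(u)\le\tfrac2z(u-2)_+\le\tfrac2z\psi(u).$$
Let $\Delta(u,v)=\Phi(v)-\Phi(u)-\Phi'(u)(v-u)\ge0$. If $u\ge z$ and $v\le u/2$, convexity gives
$$\Delta(u,v)\ge\Delta(u,u/2)=\log2-\tfrac12.$$
This applies to $(u,v)=(Z_{t-1},Z_t)$ at every step counted by $N_j$. The martingale property now gives
$$\big(\log2-\tfrac12\big)N_j\le\sum_t\mathbb E\Delta(Z_{t-1},Z_t)=\mathbb E\Phi(Z_H)\le\frac{2G}{z_j}.$$
Hence $a_j\le11G$.

Together with (3), this shows that the numbers $a_j/(11G)$ lie in $[0,1]$ and sum to at most $H-1$. The third group therefore contributes at most
$$\sum_j2^jg_jN_j=\frac1\sigma\sum_jg_j^2a_j\le11\sigma G.$$
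Adding the three groups proves the upper bound.

**Lower bound by $\kappa$.** Take one binary decision with $\pi_0=(\eta,1-\eta)$ and $\pi_+=(\eta x,1-\eta x)$, where $x>0$ and $x\ne1$. Then $\Gamma_f\ge\eta f(x)$ and $G=\eta(x-1)^2/(1-\eta)$. Let $\eta\to0$. Continuity of $f$ covers $x=0$.

**Ladders.** A *ladder* is a martingale with levels $1=h_0<h_1<\dots<h_{m+1}$ and landing points $0<y_l<h_l$ for $0\le l\le m$. From $h_l$, it either climbs to $h_{l+1}$, or falls to $y_l$ and stops. It also stops at $h_{m+1}$. By Lemma 4.1(b), it is realized at horizon $m+1$.

The martingale property fixes the climbing probability as $(h_l-y_l)/(h_{l+1}-y_l)$, which is at most $h_l/h_{l+1}$. If $p_l$ is the probability of reaching $h_l$, then
$$p_{l+1}h_{l+1}=p_lh_l\,\frac{1-y_l/h_l}{1-y_l/h_{l+1}}.\tag{4}$$

**Lower bound by $\sigma$.** Take a nonempty set $J$ of at most $H-1$ indices with $g_j>0$, and let $\sigma_J^2=\sum_{j\in J}g_j^2$. For $j\in J$, define the integer $k(j)\ge1$ by
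$$2^{k(j)-1}<2^j\sigma_J/g_j\le2^{k(j)}.$$
List the distinct values as $k_1<\dots<k_m$. Let $j_l$ be the largest index with $k(j)=k_l$, and put $r_l=2^{j_l-k_l}$. Then $g_{j_l}\ge r_l\sigma_J$. Summing a geometric series also gives $\sum_{j:k(j)=k_l}g_j^2\le\frac{16}3r_l^2\sigma_J^2$. Hence
$$\frac3{16}\le\sum_lr_l^2\le1.$$

Use the ladder with $y_0=1/2$, with $h_l=2^{k_l}$ and $y_l=h_l/4^{j_l}$ for $1\le l\le m$, and with $h_{m+1}=2h_m$. The indices $j_l$ are distinct, so (4) gives
$$1\ \ge\ p_lh_l\ \ge\ \frac12\prod_{j\ge1}(1-4^{-j})\ \ge\ \frac13.$$
At level $l\ge1$, a fall has conditional probability at least $1/2$ and ratio $X=4^{j_l}$. All terms of $\Gamma_f$ are nonnegative, so
$$\Gamma_f\ge\frac12\sum_{l=1}^mp_l2^{j_l}g_{j_l}\ge\frac{\sigma_J}6\sum_lr_l^2\ge\frac{\sigma_J}{32}.$$
The two other stopping points, $y_0$ and $h_{m+1}$, have $W\le2$. Thus
$$G=\mathbb EW_H-1\le1+\sum_{l=1}^m\frac{p_l4^{j_l}}{h_l}\le1+\sum_lr_l^2\le2.$$
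Taking the supremum over $J$ proves the lower bound.

**Consequences.** Since $f$ is nondecreasing on $[1,\infty)$, the integral converges exactly when $\sum_jg_j^2<\infty$. In that case $f(x)=O(x^{3/2})$ at infinity. Finiteness of $\kappa$ is then equivalent to the stated condition near $1$.

If the integral diverges, $\sigma_J$ can be made arbitrarily large. If $\sup_jg_j=\infty$, this is possible with $|J|=1$. Now add a surely successful initial state with one action, and give it probability $\lambda\in[0,1)$. This multiplies both $G$ and $\Gamma_f$ by
$$\frac{(1-\lambda)\rho(\pi_0)}{\lambda+(1-\lambda)\rho(\pi_0)},$$
which takes every value in $(0,1]$. For $\varepsilon\le1$, choose this factor to be $\varepsilon/2$ and take $\sigma_J\ge64/\varepsilon^2$. ∎

### A.4 Proof of Corollary 4.4

(a) For $1\le\alpha\le2$, we have $f_\alpha\le f_2$ and $f_\alpha(0)=1$, so $\kappa(f_\alpha)=1$.

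The ratio $f_\alpha(x)/x^\alpha$ extends to a positive continuous function on the compact set $[5/4,3/2]\times[4,\infty]$. Uniformly for $5/4\le\alpha<3/2$, it follows that
$$\sigma_{H-1}(f_\alpha)^2=\Theta\Big(\sum_{j=1}^{H-1}4^{-(3-2\alpha)j}\Big)=\Theta\Big(\min\Big\{H,\frac1{3-2\alpha}\Big\}\Big).$$
For $1\le\alpha\le5/4$, use $1\le C_H(f_\alpha)\le C_H(f_{5/4})=O(1)$. For $\alpha>3/2$, we have $g_j\to\infty$.

(b) Let $f(x)=(x-1)^2$ on $[0,B]$, continued by its tangent line beyond $B$. Then $\Gamma_f=\Gamma_2$, $\kappa(f)=1$ and $g_j\le\min\{2^j,2B\cdot2^{-j}\}$. Summing two geometric series gives $\sum_jg_j^2\le16B/3$, and Theorem 4.3 gives the upper bound.

For the lower bound, use the ladder above with $J=\{j\}$, where $4^j\le B<4^{j+1}$. All its ratios $X_t$ are at most $B$. It satisfies $\Gamma_2/G\ge g_j/64$, and $g_j\ge\frac9{16}2^j\ge\frac9{32}\sqrt B$. ∎

### A.5 Proof of Theorem 4.5

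**Upper bound.** Put $U_t=\sqrt{Z_t}$ and $M_t=1/U_t$. By convexity, $M$ is a submartingale. Using (1) and $u\le1+(u-1)_+$,
$$\tfrac12\Gamma_{3/2}=\sum_t\mathbb E\big[U_{t-1}(M_t-M_{t-1})\big]\le\mathbb E[M_H-1]+\sum_t\mathbb E\big[(U_{t-1}-1)_+(M_t-M_{t-1})\big].\tag{5}$$
Define
$$\beta(u,v)=\frac1v-\frac1u+\frac{v^2-u^2}{2u^3}=\frac{(u-v)^2(2u+v)}{2u^3v}.$$
Since $U^2$ is a martingale, $\beta(U_{t-1},U_t)$ and $M_t-M_{t-1}$ have the same conditional mean. We claim that for $u>1$ and $v>0$,
$$(u-1)\beta(u,v)\le\frac{(u-v)^2}u+(u-1)\Big(\frac1v-1\Big)_+.\tag{6}$$
For $v\ge1$, this follows from $(u-1)(2u/v+1)\le2u^2$. For $v<1$, combine the case $v=1$ with $\beta(u,v)\le\beta(u,1)+1/v-1$ and $(u-1)^2\le(u-v)^2$.

The conditional mean of $(U_{t-1}-U_t)^2/U_{t-1}$ equals that of $2(U_{t-1}-U_t)$. Substituting (6) into (5) and telescoping gives
$$\tfrac12\Gamma_{3/2}\le\mathbb E[M_H-1]+2\,\mathbb E[1-U_H]+\sum_{t=2}^H\mathbb E\big[(U_{t-1}-1)_+(M_t-1)_+\big].\tag{7}$$
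The first term is at most $G/2$, because $\sqrt w-1\le(w-1)/2$. The second equals $\mathbb E(1-U_H)^2$. It is at most $G$, because $(1-u)^2\le\psi(u^2)$.

For the third term, let $Y_t=(U_t-1)_+^2$ and $Y'_t=(M_t-1)_+^2$. Both are convex functions of $Z_t$, so both are submartingales. Put $a=\mathbb EY_H$ and $b=\mathbb EY'_H$. At most one of $Y_H$ and $Y'_H$ is nonzero, and each is at most $\psi(Z_H)$. Hence $a+b\le G$.

On the event $U_{t-1}>1$ we have $Y'_{t-1}=0$. Therefore
$$\sum_t\mathbb E\big[Y'_t\mathbf 1\{U_{t-1}>1\}\big]=\sum_t\mathbb E\big[(Y'_t-Y'_{t-1})\mathbf 1\{U_{t-1}>1\}\big]\le b.$$
Also $\sum_{t=2}^H\mathbb EY_{t-1}\le(H-1)a$. By Cauchy–Schwarz, the third term of (7) is at most
$$\sqrt{(H-1)ab}\le\tfrac12\sqrt{H-1}\,G.$$
Thus $\Gamma_{3/2}\le(3+\sqrt{H-1})\,G$.

**Lower bound.** Put $n=H-1$ and fix $\eta\in(0,1)$. For large $K$, take the ladder with $m=n$, levels $h_l=K^l$, and landing points $y_0=1-\eta$ and $y_l=n/K^l$ for $1\le l\le n$.

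As $K\to\infty$, equation (4) gives $p_lh_l\to\eta$ for $l\ge1$, and each conditional fall probability tends to $1$. A fall from level $l\ge1$ has $X=h_l^2/n$. In the limit it contributes $\eta/n$ to $\mathbb EW_H$. Since $f_{3/2}(x)/x\sim2\sqrt x$, it contributes $2\eta/\sqrt n$ to $\Gamma_{3/2}$. Hence
$$G\to\frac\eta{1-\eta}+\eta,\qquad\liminf_{K\to\infty}\Gamma_{3/2}\ge2\eta\sqrt n.$$
Letting $\eta\to0$ gives $C_H(f_{3/2})\ge\sqrt n$. ∎

### A.6 Proof of Proposition 4.6

The arithmetic–geometric mean inequality gives $W_H\le\frac1H\sum_tX_t^H$. By (1) and $\mathbb E[1/X_t]=1$,
$$G\le\frac1H\sum_t\mathbb E[X_t^H-1]=\Gamma_{H+1}.$$

For the converse, start with probability $\varepsilon/2$ at a surely successful state. Otherwise, success requires $H$ consecutive correct actions, each taken by $\pi_0$ with probability $1/x$. A wrong action ends the episode in failure.

Then $\rho(\pi_+)=1$ and $\varepsilon/2\le\rho(\pi_0)\le\varepsilon/2+x^{-H}$. Each of the $H$ decision states has $d^+(s)\le2x^{-H}/\varepsilon$. Consequently,
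$$\Gamma_f\le\frac{2H}\varepsilon\Big(\frac{f(x)}{x^{H+1}}+\frac{f(0)}{x^H}\Big).$$
Let $x\to\infty$ along a sequence attaining the limit inferior. ∎

### A.7 Proof of Proposition 5.1

By Doob's maximal inequality and a union bound, with probability at least $1-\delta/2$, all $N$ trajectories satisfy $\max_t\psi(Z_t)\le2NG/\delta$. Since $z\le2+\psi(z)$, they then satisfy $\max_tZ_t\le2+2NG/\delta$.

By (1) and Markov's inequality, with probability at least $1-\delta/2$, the sample mean of $\sum_tW_{t-1}\mathcal I_t$ is at most $2G/\delta$. On both events, writing $\mathcal I_t=Z_{t-1}W_{t-1}\mathcal I_t$ gives
$$\widehat\Gamma\le\Big(2+\frac{2NG}\delta\Big)\frac{2G}\delta.$$
Solving this quadratic inequality for $G$ gives the equivalent form.

For the converse, use the tree of Section A.2 with
$$n=1,\qquad\eta=\frac{2\delta}N,\qquad z=\frac g{4\eta}\ge1,\qquad i=\frac{g^2}{8\eta^2}.$$
By (2) and $\psi(z)\le z$, we have $G\le g/3+g/2\le g$. Some sampled trajectory reaches the second decision with probability $1-(1-\eta)^N\ge1-e^{-2\delta}\ge\delta$. On that event, $\widehat\Gamma\ge i/N=Ng^2/(32\delta^2)$. ∎
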